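\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}

\title{On the Identifiability of Regime-Switching Models\\ Observed through Decoders with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifiability theory for nonlinear Switching Dynamical Systems (SDSs) assumes that each observation is decoded from the current latent state. Sensors and preprocessing pipelines have memory, and an unknown memory can imitate or hide latent dynamics. We prove that hidden regime switching separates the two. Our decoder is an unknown piecewise affine recurrent network, a class that contains ReLU convolutional networks and non-minimum-phase filters. It need not be invertible on any finite window: we ask only that the whole recording determine the whole trajectory. For stationary models with meromorphic log-transitions and no forbidden switches, the number of regimes and the latent dimension are always identifiable. Under weak mixing and three conditions on the true transitions, so are the minimal lag, the switching law, the transitions and the latent states. The only ambiguities are a relabelling, one common delay and one affine map without memory. We show that the conditions are generic for linear and cosine-network dynamics on large classes of graphs, and we recover regime-dependent causal graphs under unknown channel-specific latencies. In contrast, smooth recurrent decoders can erase the regimes altogether.
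\end{abstract}

\section{Introduction}

A latent variable model supports scientific interpretation only when the data distribution determines its latent structure. With nonlinear decoders this requires further assumptions \citep{hp99}, and regime switching is one way to supply them. \citet{source} prove that a Switching Dynamical System (SDS) with multi-lag Gaussian transitions and a piecewise linear decoder has identifiable regimes, latent variables and causal graphs. Their decoder is \emph{factored}, meaning that it acts on each time step separately.

Measurements rarely have this form, and dropping it creates two difficulties. First, memory in the sensor competes with memory in the dynamics. For a linear Gaussian autoregression seen through an unknown filter, factors can be moved from one to the other without changing the data. Second, a decoder as simple as $x_t=z_t-2z_{t-1}$ is not injective on any finite window. The change of variables on which the usual proofs rest is then unavailable.

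This paper establishes identifiability for SDSs whose decoder is a piecewise affine recurrent network with a hidden state of unknown size. We assume that the entire recording determines the latent trajectory, but assume nothing about the form of this inverse. We obtain three results.
\begin{enumerate}
\item The number of regimes and the latent dimension are identifiable, without any genericity condition (Theorem~\ref{thm:K}).
\item Under generic conditions on the true transitions, any equivalent model has the same regime process, up to relabelling and delay, and at least as many lags. If it has $q$ surplus lags, the true latents are an affine filter of order at most $q$ of its latents. For $q=0$ this is the affine identifiability known for factored decoders (Theorem~\ref{thm:main}).
\item Piecewise affinity cannot be replaced by smoothness. With smooth recurrent decoders, every Gaussian Markov switching model in our class is equivalent to decoded white noise (Proposition~\ref{prop:limits}).
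\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} defines the model. Section~\ref{sec:theory} states the results with proof sketches. Complete proofs are in the appendices.

\paragraph{Why memory matters in practice.} In functional MRI, each brain region is seen through its own haemodynamic response, which can reverse the apparent direction of lagged influence \citep{david08}. Preprocessing adds further memory. \citet{source} apply a notch filter to their brain recordings, and they find different regimes in log prices and in their differences, the log returns. One would like to know whether regimes and graphs belong to the system or to the way it was recorded. We give conditions under which they belong to the system.

\section{Related Work}\label{sec:related}

Markov Switching Models (MSMs; \citealp{hamilton89}) and SDSs \citep{gh00} are standard models of changing dynamics. \citet{br24,source} prove their identifiability by combining finite mixture theory \citep{ys68} with the piecewise linear argument of \citet{kivva22}. Later work allows instantaneous effects \citep{hulsman26}, and state-dependent switching with smooth invertible decoders \citep{omega26}. Related results appear in \citet{halva21} and \citet{song23}. In all of these works the decoder, when present, acts frame by frame.

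Two results on nonlinear mixing with memory are closest to ours. \citet{morioka21} recover independent innovations, possibly modulated by a hidden Markov chain, when the innovation is a function of the current and previous observations. \citet{chen24} allow mixing over a finite window, assume that the latent state is a function of a finite window of observations, and have no hidden regimes. For indirect neuroimaging data, \citet{bae26} take a recoverable inversion of the measurement as a hypothesis. Classical blind deconvolution needs no finite inverse, but it relies on independent non-Gaussian inputs \citep{lr82,cht06}, as does its extension to a filter followed by a scalar nonlinearity \citep{taleb01}.

We borrow several ideas. Local linearisation followed by analytic continuation is from \citet{kivva22}, and the view of an MSM as a mixture over regime paths is from \citet{source}. Describing a process by its response to finite modifications is standard for Gibbs measures \citep{georgii88}. Differences of scores are used by \citet{varici23} with observed environments. Our condition (c2) adapts the coprimeness and rank conditions of \citet{hannan69} for ARMA models. Condition (c3) follows the symmetry viewpoint of \citet{ahuja22} and \citet{wu26}.

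\paragraph{Positioning.} To our knowledge, the following combination is new.
\begin{itemize}
\item \textbf{No finite-window inverse.} Recovering one latent state may require the infinite past and future of the recording.
\item \textbf{Unknown orders.} The number of regimes, the latent dimension, the lag and the size of the decoder state are all unknown. The switches need not be Markov.
\item \textbf{One-sided conditions.} Non-degeneracy is required of the true transitions only, and not of the competing model.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Finite Mixture Models}

Finite mixtures are identifiable when their components are linearly independent \citep{ys68}. We need linear independence after restriction to an arbitrary affine subspace. Call a function on a finite-dimensional real vector space \emph{line-meromorphic} if it is real analytic and its restriction to each line extends to a meromorphic function on $\C$. This class is closed under linear combinations and affine substitutions.

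\begin{lemma}\label{lem:borel}
If $u_1,\dots,u_N$ are distinct line-meromorphic functions that vanish at the origin, then $e^{u_1},\dots,e^{u_N}$ are linearly independent.
\end{lemma}

Appendix~\ref{app:borel} deduces this from the theorem of \citet{borel}: if $u_1,\dots,u_N$ are entire functions on $\C$ and no difference $u_i-u_j$ with $i\ne j$ is constant, then their exponentials are linearly independent \citep[Chapter~VII]{lang87}.

\subsection{Switching Dynamical Systems with Recurrent Decoders}

Write $[K]=\{1,\dots,K\}$ and $z_{t:t-M}=(z_t,\dots,z_{t-M})$, and let $B$ be the backshift operator. A \emph{model} with lag $M\geq1$ is a jointly stationary process $(s_t,z_t,h_t,x_t)_{t\in\Z}$ in $[K]\times\R^m\times\R^r\times\R^n$ such that, with $\omega_t=(z_t,h_t)$,
\begin{equation}\label{eq:model}
z_t\mid s,\omega_{<t}\ \sim\ p_{s_t}(\,\cdot\mid z_{t-1},\dots,z_{t-M}),\qquad (h_t,x_t)=f(h_{t-1},z_t).
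\end{equation}
Here $s=(s_t)_{t\in\Z}$ is the regime path and $h_t$ is the decoder state. Only $x$ is observed. The switches are exogenous: the conditional law of $\omega_{<t}$ given $s$ depends only on $s_{<t}$. Factored decoders correspond to $r=0$.

The transition densities $p_k$ are positive. For $w=(w_0,\dots,w_M)\in(\R^m)^{M+1}$ we put
\[
\ell_k(w)=\log p_k(w_0\mid w_1,\dots,w_M).
\]

\begin{definition}\label{def:adm}
A model is \emph{admissible} if it satisfies the following assumptions.
\begin{itemize}
\item[(m1)] Unique indexing: $\ell_1,\dots,\ell_K$ are distinct.
\item[(m2)] Each $\ell_k$ is line-meromorphic.
\item[(m3)] No forbidden switches: $P(s_0=k\mid s_t,\,t\neq0)>0$ almost surely, for every $k$.
\item[(f1)] $f$ is affine on each cell of a finite partition into convex polyhedral sets. It may be discontinuous.
\item[(f2)] The decoder is lossless: the sequence $\omega$ is almost surely a measurable function of the sequence $x$.
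\end{itemize}
Two models are \emph{equivalent} if their outputs $x$ have the same law. Objects of the second model carry a tilde.
\end{definition}

Assumption (m2) holds for Gaussian transitions with constant covariances whose means are polynomials, cosine or GELU networks of any depth, or tanh networks with one hidden layer. The log-variances may also be cosine or GELU networks of the history. Gaussianity itself is not required. Assumption (m3) is the finite energy condition of \citet{ns81}. It plays the role of the positive path weights in \citet{source}, and it holds for Markov chains with positive transition matrix.

A stationary process with shift $S$ is \emph{weakly mixing} if $S\times S$ is ergodic. Every positive power of $S$ is then ergodic, and stationary functions of the process are weakly mixing. For example, a positive transition matrix, bounded means and constant Gaussian covariances give such a process, by Doeblin's condition.

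\paragraph{Lossless decoders.} Let $z$ be square integrable and weakly mixing. Then any chain of the following stages, each with input $u$, satisfies (f1) and (f2).
\begin{itemize}
\item An injective piecewise affine map applied to each frame.
\item A recurrent layer with output $h_t=\varphi(W_1h_{t-1}+W_2u_t+b)$, where $\varphi$ is a Leaky ReLU, $\|W_1\|<1$ and $W_2$ has full column rank.
\item A filter $H(B)u$, where the rational matrix $H$ has no pole in the closed unit disc and has full column rank at some point.
\end{itemize}
In each case the state is a function of the present and past input. The first two stages are inverted directly. In the third, $H$ is left invertible at all but finitely many frequencies, and weak mixing leaves no atoms in the spectral measure of the centred input. The centred input therefore lies in the closed linear span of the centred output. This covers non-minimum-phase filters, notch filters, differencing and channel-specific delays.

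\paragraph{Observation noise.} Suppose that $x_t+\varepsilon_t$ is observed, with i.i.d.\ noise independent of the model. If the noise law is known and its characteristic function is nonzero almost everywhere, deconvolution determines the law of $x$ \citep{khemakhem20,source}. All results below then apply.

\section{Identifiability Analysis}\label{sec:theory}

\subsection{Identifiable Number of Regimes}

A decoder with memory makes each observation depend on many past switches. The first result shows that it can neither create nor remove a regime.

\begin{theorem}[Identifiability of the orders]\label{thm:K}
Equivalent admissible models have the same number of regimes and the same latent dimension.
\end{theorem}

\emph{Proof sketch:} The full proof is in Appendix~\ref{app:K}.
\begin{enumerate}
\item We add a finitely supported perturbation to $z$. The resulting likelihood ratio is a finite mixture over regime paths, although the trajectory is infinite.
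\item We keep the perturbations after which the decoder state returns to its original value, and whose effect on $x$ the second model can reproduce in the same way. On any window, they form a subspace whose codimension is bounded independently of the window.
\item On this subspace the two mixtures agree, and Lemma~\ref{lem:borel} matches their components. A window of length $T$ has $K^{T+O(1)}$ components, which determines $K$.
\end{enumerate}

\subsection{Identifiable Switching Dynamical Systems}

Define the \emph{contrasts} and the \emph{top-lag couplings} by
\[
\Delta_{kl}=\ell_k-\ell_l,\qquad C_k=\frac{\partial^2\ell_k}{\partial w_0\,\partial w_M^{\top}}.
\]
Both are functions of $w$. For a Gaussian transition with mean $\mu_k$ and constant covariance $\Sigma_k$, we have $C_k=\Sigma_k^{-1}\partial\mu_k/\partial w_M^\top$. A \emph{geometric direction} is a vector
\[
(\alpha^Mv,\ \alpha^{M-1}\beta v,\ \dots,\ \beta^Mv),\qquad v\in\C^m\setminus\{0\},\quad(\alpha,\beta)\in\C^2\setminus\{0\}.
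\]
A function is constant along a complex direction if it is constant along its real and imaginary parts. A \emph{symmetry} is a sequence $(g_t,\sigma_t)_{t\in\Z}$ of invertible affine maps of $\R^m$ and permutations of $[K]$ such that
\[
\Delta_{\sigma_t(k)\sigma_t(l)}\big(g_t(w_0),\dots,g_{t-M}(w_M)\big)-\Delta_{kl}(w)
\]
is constant in $w$, for all $t,k,l$.

\begin{theorem}[Identifiability of SDSs with recurrent decoders]\label{thm:main}
Consider an admissible model with $K\geq2$ and weakly mixing output. Assume:
\begin{itemize}
\item[(c1)] Distinguishable switches: if $k\neq l$ and $C_k-C_l=C_{k'}-C_{l'}$, then $(k,l)=(k',l')$.
\item[(c2)] No common factor: there is no geometric direction along which all contrasts are constant.
\item[(c3)] No time-varying symmetry: in every symmetry, $g_t$ does not depend on $t$.
\end{itemize}
Then every equivalent admissible model satisfies the following.
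\begin{itemize}
\item[(i)] We have $\tilde K=K$, $\tilde m=m$ and $\tilde M\geq M$. There are a delay $d\in\Z$, a permutation $\sigma$, matrices $V_j\in\R^{m\times m}$ and a vector $b$ such that
\begin{equation}\label{eq:main}
\big(\sigma(s_t),\ z_t,\ x_t\big)_{t\in\Z}\ \overset{\mathrm{law}}{=}\ \Big(\tilde s_{t+d},\ \ b+\sum_{j=0}^{\tilde M-M}V_j\tilde z_{t+d-j},\ \ \tilde x_t\Big)_{t\in\Z}.
\end{equation}
\item[(ii)] If $\tilde M=M$, then $V_0$ is invertible, and for all $k$ and $w$,
\[
\tilde\ell_{\sigma(k)}(w)=\ell_k(V_0w_0+b,\dots,V_0w_M+b)+\log|\det V_0|.
\]
\end{itemize}
\end{theorem}

\emph{Proof sketch:} The full proof is in Appendix~\ref{app:main}.
\begin{enumerate}
\item As the window grows, the subspaces above define a random linear correspondence between perturbations of the two trajectories. Stationarity forces its domain to realise every finite pattern.
\item By (c1), changing one switch in one model changes exactly one switch in the other. This gives a bijection between the two time axes.
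\item Linear relations between contrasts at neighbouring times force this bijection to be a translation.
\item By (c2), the coordinates of $z_t$ span exactly the functionals generated both by contrasts at times up to $t$ and by contrasts at times from $t+M$ onwards. This description transfers to the second model.
\item The remaining affine map could vary with time and with the recording. Condition (c3) and weak mixing make it constant.
\end{enumerate}

\begin{remark}
Equation~\eqref{eq:main} includes the output. It therefore identifies the posterior over regime paths and, at the minimal lag, the input--output behaviour of the decoder. It also shows that extra lags cannot replace decoder memory. If no finite window of $x$ determines $z_t$, then no admissible model with an injective factored decoder is equivalent to the truth, whatever its lag.
\end{remark}

The three conditions concern the transitions alone, and they are compatible with sparse graphs. For Gaussian transitions, the graph $\mathbf G_k$ has an edge $i'\to i$ at lag $j$ if coordinate $i$ of $\mu_k$ depends on coordinate $i'$ of $w_j$. Parents are counted as pairs of a variable and a lag.

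\begin{proposition}[Genericity]\label{prop:generic}
Fix $K\geq2$, $m$, $M$ and graphs $\mathbf G_{1:K}$. Consider Gaussian transitions with constant covariances.
\begin{itemize}
\item[(i)] Let the means be affine, and the covariances either all diagonal or unrestricted. Suppose that every variable has self-loops at lags $1$ and $M$ in every regime, and that the lag-one part of $\mathbf G_1$ is weakly connected. Then (c1)--(c3) hold for almost all parameters.
\item[(ii)] Fix any diagonal covariances. Let each coordinate of each mean be a cosine network of its parents, with one hidden layer and more units than parents. Suppose that every variable has a parent in some regime, and that every regime has an edge at lag $M$. Then (c1)--(c3) hold for almost all weights if every variable has a child at lag $M$ in some regime. If some variable has no such child, the conclusion of Theorem~\ref{thm:main} fails.
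\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:generic}. Part (ii) concerns the type of network used in the synthetic experiments of \citet{source}.

\subsection{Regime-dependent Causal Representation Learning}

\begin{corollary}[Identifiability of the graphs]\label{cor:graphs}
In Theorem~\ref{thm:main}(ii), let both models have Gaussian transitions.
\begin{itemize}
\item[(i)] Suppose that both have diagonal covariances, and that $\Sigma_k\Sigma_l^{-1}$ has distinct diagonal entries for some $k,l$ and some history. Then $V_0$ is a scaled permutation. The graphs agree, with their lags, up to permutations of regimes and nodes.
\item[(ii)] Suppose instead that $n=m$ and that, in both models, the sequences $x^{(i)}$ and $z^{(i)}$ determine each other almost surely for each channel $i$. Then $V_0$ is diagonal. The graphs agree, with their lags and node labels, up to a permutation of regimes.
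\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:graphs}. Part (i) uses the variance condition of \citet{kivva22} and \citet{source}. Part (ii) covers a separate unknown filter, latency and injective piecewise affine response in each channel. Because the delay $d$ is common to all channels, unequal latencies cannot reverse an edge.

\subsection{Limits of Identifiability}

\begin{proposition}\label{prop:limits}
Consider an admissible model with $E\|z_0\|<\infty$.
\begin{itemize}
\item[(i)] Let $V$ be a real matrix polynomial of degree $q$ that is invertible on the closed unit disc. There is an equivalent admissible model with lag $M+q$ and $z=V(B)\tilde z$.
\item[(ii)] If all the $\ell_k$ are constant along a common geometric direction, there is an equivalent admissible model with lag $M$ for which \eqref{eq:main} fails.
\item[(iii)] Let the switches be Markov, the transitions Gaussian and $x=z$. There is an equivalent model with one regime, i.i.d.\ standard Gaussian latents and a lossless $C^\infty$ recurrent decoder.
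\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. Part (i) shows that the order of the filter in \eqref{eq:main} is optimal, and part (ii) is the obstruction behind (c2). Part (iii) marks a difference from factored decoders, for which piecewise linearity can be relaxed \citep{omega26}.

The other two conditions also exclude real ambiguities. If a system consists of two independent subsystems with their own switches, the decoder can delay one of them without changing the law. This violates (c1). If $p_k(\cdot\mid z_{t-1})=\mathcal N(0,e^{k\cos z_{t-1}})$, the decoder can flip the sign of $z_t$ whenever $|z_t|>1$ without changing the law. This violates (c3).

\section{Conclusions}

Hidden regime switching separates latent dynamics from an unknown piecewise affine measurement process with memory. The number of regimes is identifiable throughout the admissible class. Under generic conditions, a model of minimal lag recovers the regimes, states and graphs as well as it would with a factored decoder, apart from one common delay.

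These results do not contain those of \citet{source}. We need stationarity and the law of the whole process, and (m2) is stronger than real analyticity; it excludes Softplus transitions. We also do not treat lossy measurements, temporal downsampling or switches driven by the latent state. All statements concern the population law, and estimation remains open.

\appendix

\section{Proof of Theorem~\ref{thm:K}}\label{app:K}

\paragraph{Sketch of the proof:} We prove the linear independence lemma (\ref{app:borel}) and compute the likelihood ratio of a finite perturbation (\ref{app:pert}). We then construct the perturbations shared by two models (\ref{app:shared}) and count mixture components (\ref{app:count}).

\subsection{Proof of Lemma~\ref{lem:borel}}\label{app:borel}

By analyticity, there is a point at which the values of the $u_i$ are distinct. Restricting to the line through this point and the origin, we may assume that the $u_i$ are meromorphic on $\C$. Suppose that $\sum_ic_ie^{u_i}=0$ is a nontrivial relation with as few terms as possible. It holds on $\C$ away from the poles.

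Near a pole $a$, write $u_i=P_i+v_i$, where $P_i$ is the principal part and $v_i$ is holomorphic. Exponentials of distinct principal parts are linearly independent over the field of meromorphic germs at $a$. Indeed, take a shortest relation among them, divide by one term and differentiate. Minimality shows that the quotient of any two terms is constant. This is impossible, because $e^{P-P'}$ has an essential singularity when $P\neq P'$.

The terms of our relation that share a principal part therefore sum to zero near $a$, and hence everywhere. By minimality, all terms have the same principal part at every pole. After subtracting one exponent from all of them, the exponents are entire. Borel's theorem makes some $u_i-u_j$ with $i\ne j$ constant. It vanishes at the origin, so $u_i=u_j$, a contradiction. \qed

\subsection{Finite perturbations}\label{app:pert}

Let $\D$ be the space of finitely supported sequences in $\R^m$, and let $\D_I$ consist of those supported in an interval $I=[t_0,t_1]$. Let $\Omega$ be the set of sequences $\omega$ that obey the state recursion in \eqref{eq:model}, and let $F(\omega)$ be the output sequence. For $\delta\in\D_I$, the map $T_\delta:\Omega\to\Omega$ adds $\delta$ to $z$, keeps $h_t$ for $t<t_0$, and recomputes the later states. It does not depend on the choice of $I$, and its inverse is $T_{-\delta}$. For any path $s\in[K]^\Z$, put
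\[
U_s(\delta)=\sum_{t\in\Z}\Big[\ell_{s_t}\big((z+\delta)_{t:t-M}\big)-\ell_{s_t}(z_{t:t-M})\Big].
\]
On $\D_I$, only the terms with $t_0\le t\le t_1+M$ can be nonzero. Let $\nu$ be the conditional law of $s$ given $\omega$. By (f2), it is also the conditional law given $x$.

\begin{lemma}\label{lem:rn}
\begin{itemize}
\item[(i)] Almost surely, $\nu$ gives positive mass to every finite word of regimes at every position.
\item[(ii)] For $\delta\in\D$ and measurable $\mathcal B\subseteq\Omega$,
\[
P(\omega\in T_\delta\mathcal B)=E\big[1_{\mathcal B}(\omega)\rho(\delta)\big],\qquad \rho(\delta)=\int e^{U_s(\delta)}\,\nu(ds).
\]
In particular, $T_\delta$ preserves null sets.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Obtain $s'$ from $s$ by applying a fixed permutation of $[K]$ at one time $t$. By (m3) and exogeneity, the laws of $(s',\omega_{<t})$ and $(s,\omega_{<t})$ have the same null sets. Given $\omega_{<t}$, the laws of $\omega_{\geq t}$ generated by the two paths also have the same null sets, since they differ in one positive transition factor. The same therefore holds for the laws of $(s',\omega)$ and $(s,\omega)$.

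Compose finitely many such changes. For finite $J$, the measures $P(s_J=a,\ \omega\in\cdot)$ with $a\in[K]^J$ then all have the same null sets. Their sum is the law of $\omega$, so each has a positive density with respect to it.

(ii) Condition on $(s,\omega_{<t_0})$. The sequence $z_{\geq t_0}$ is generated by the transitions and determines $\omega$. On every horizon beyond $t_1+M$, the conditional law of $z-\delta$ has density $e^{U_s(\delta)}$ with respect to that of $z$. Hence $P(T_{-\delta}\omega\in\mathcal B)=E[1_{\mathcal B}(\omega)e^{U_s(\delta)}]$. Now condition on $\omega$.
\end{proof}

\subsection{Perturbations shared by two models}\label{app:shared}

Take two equivalent admissible models. By (f2), $F$ and $\tilde F$ are injective on sets of full measure. We may thus regard $\omega$ and $\tilde\omega$ as functions of one recording $x$, and these functions commute with the shift almost surely. By Lemma~\ref{lem:rn}, $T_\delta$ and $\tilde T_{\tilde\delta}$ act on recordings, modulo null sets, with Radon--Nikodym derivatives $\rho(\delta)$ and $\tilde\rho(\tilde\delta)$.

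Fix $I=[t_0,t_1]$. The map $(h_{t_0-1},z_I)\mapsto(x_I,h_{t_1})$ is affine on each of finitely many convex cells. Given $h_{t_0-1}$, the vector $z_I$ has a density. Almost surely, the map is therefore affine in $z_I$ near the realised point. Write $(X_I,H_I)$ for its linear part in $z_I$, which takes finitely many values, and put $N_I=\ker H_I\subseteq\D_I$. A small $\delta\in N_I$ leaves $h_{t_1}$ unchanged, and with it all later outputs. Extending $X_I\delta$ by zero, we get
\begin{equation}\label{eq:local}
F(T_\delta\omega)=x+X_I\delta\qquad\text{for all small }\delta\in N_I.
\end{equation}
Define the space of shared perturbations by
\[
\Gamma_I=\{(\delta,\tilde\delta)\in N_I\times\tilde N_I:\ X_I\delta=\tilde X_I\tilde\delta\}.
\]

\begin{lemma}\label{lem:shared}
We have $m=\tilde m$. With $c=2r+\tilde r$, the following hold almost surely for all $I$.
\begin{itemize}
\item[(i)] Both coordinate projections are injective on $\Gamma_I$, and $\Gamma_I\subseteq\Gamma_{I'}$ when $I\subseteq I'$.
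\item[(ii)] $\dim\Gamma_I\geq m|I|-c$.
\item[(iii)] $\rho(\delta)=\tilde\rho(\tilde\delta)$ for all $(\delta,\tilde\delta)\in\Gamma_I$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For each possible value of $(X_I,H_I)$ with a nonzero common kernel, fix nonzero vectors $\delta_j\to0$ in that kernel. Almost surely, $\omega$ and all the $T_{\delta_j}\omega$ lie in the set where $F$ is injective. By \eqref{eq:local}, that value has probability zero. So $X_I$ is injective on $N_I$, and likewise $\tilde X_I$ on $\tilde N_I$. This gives the first claim. The second holds because a small $\delta\in N_I$ changes no output outside $I$ and no state from time $t_1$ onwards.

(ii) The vector $x_I$ lies in one of finitely many fixed affine subspaces of dimension at most $m|I|+r$. Let $\mathcal S$ be one of them. On a cell where the image of $X_I$ is not parallel to $\mathcal S$, the condition $x_I\in\mathcal S$ confines $z_I$ to a proper affine subspace for each $h_{t_0-1}$. This has probability zero, and the same argument applies to $\tilde X_I$. So both images are parallel to $\mathcal S$ almost surely on $\{x_I\in\mathcal S\}$, and
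\[
\dim(X_IN_I+\tilde X_I\tilde N_I)\leq m|I|+r.
\]
The two summands have dimensions at least $m|I|-r$ and $\tilde m|I|-\tilde r$. Letting $|I|$ grow gives $\tilde m\le m$, and symmetry gives equality. The intersection of the summands is isomorphic to $\Gamma_I$ and has dimension at least $m|I|-c$.

(iii) Fix a countable dense subset of each of the finitely many possible values of $\Gamma_I$. For each pair $(\delta,\tilde\delta)$ in these subsets, the derivatives $\rho(\delta)$ and $\tilde\rho(\tilde\delta)$ agree almost everywhere on the set of recordings where $T_\delta$ and $\tilde T_{\tilde\delta}$ agree. By \eqref{eq:local}, they almost surely agree on a dense subset of a neighbourhood of zero in the realised $\Gamma_I$. Both sides are finite sums of real analytic functions, so they agree on all of $\Gamma_I$.
\end{proof}

\subsection{Conclusion}\label{app:count}

Regard $U_s(\delta)$ and $\tilde U_{\tilde s}(\tilde\delta)$ as functions on $\Gamma_I$. They are line-meromorphic and vanish at zero. Lemmas~\ref{lem:borel} and~\ref{lem:shared}(iii) give, for every function $u$ on $\Gamma_I$,
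\begin{equation}\label{eq:match}
\nu\{s:\ U_s=u\text{ on }\Gamma_I\}=\tilde\nu\{\tilde s:\ \tilde U_{\tilde s}=u\text{ on }\Gamma_I\}.
\end{equation}
By Lemma~\ref{lem:rn}(i), the two models therefore produce the same set of functions on $\Gamma_I$. Counted in the second model, this set has at most $\tilde K^{|I|+\tilde M}$ elements.

By Lemma~\ref{lem:shared}(i) and (ii), there is a set $I_0$ of at most $c$ times such that $\delta_{I\setminus I_0}$ takes every value as $(\delta,\tilde\delta)$ ranges over $\Gamma_I$. Call $t$ \emph{free} if $[t-M,t]\subseteq I\setminus I_0$. At least $|I|-(c+1)(M+1)$ times are free.

Let $s\neq s'$ differ only at free times, and suppose that $U_s=U_{s'}$ on $\Gamma_I$. The difference involves only $\delta_{I\setminus I_0}$, so it vanishes identically. Let $t$ be the last time at which the paths differ. Only the term at time $t$ in the difference involves $\delta_t$, so $\ell_{s_t}-\ell_{s'_t}$ does not depend on $w_0$. Both densities integrate to one in $w_0$, so they are equal. This contradicts (m1). Hence
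\[
K^{|I|-(c+1)(M+1)}\leq\tilde K^{|I|+\tilde M}.
\]
Letting $|I|$ grow gives $K\leq\tilde K$, and symmetry gives equality. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We keep the notation of Appendix~\ref{app:K}, and we know that $\tilde K=K$ and $\tilde m=m$. The union of the $\Gamma_I$ is the graph of a linear bijection
\[
A:\mathcal E\to\tilde{\mathcal E}
\]
between random subspaces of $\D$. Each $\Gamma_I$ takes finitely many values. The random objects constructed below are uniquely specified by countably many conditions on the $\Gamma_I$, $z$ and $\tilde z$. They are therefore measurable in $x$ and commute with the shift. All statements hold for almost every $x$.

\subsection{Shared perturbations realise every finite pattern}

Call a linear functional on $\D$ \emph{local} if it involves finitely many times.

\begin{lemma}\label{lem:dense}
No nonzero local functional vanishes on $\mathcal E$. Equivalently, restriction maps $\mathcal E$ onto $(\R^m)^J$ for every finite $J\subset\Z$. The same holds for $\tilde{\mathcal E}$.
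\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shared}, the local functionals that vanish on $\mathcal E$ form a space of dimension at most $c$. The times that they involve form a finite random subset of $\Z$ with a shift-invariant law. This set is empty almost surely. Otherwise, conditioned on its being nonempty, its minimum would have a shift-invariant law on $\Z$.
\end{proof}

\begin{lemma}\label{lem:cancel}
If $U_s-U_{s'}=U_{\bar s}-U_{\bar s'}$ on $\mathcal E$, then $C_{s_t}-C_{s'_t}=C_{\bar s_t}-C_{\bar s'_t}$ for every $t$.
\end{lemma}

\begin{proof}
Let $\Psi=U_s-U_{s'}-U_{\bar s}+U_{\bar s'}$ on $\D$. Call two sequences \emph{separated} if their supports are more than $M$ apart. For separated sequences, $\Psi(\delta+\eta)=\Psi(\delta)+\Psi(\eta)$. By Lemma~\ref{lem:dense}, every coset of $\mathcal E$ has a representative separated from any given finite collection of elements of $\D$.

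If $\delta\equiv\delta'$ modulo $\mathcal E$, choose $\eta\equiv-\delta$ separated from both. Then $\Psi(\delta)=-\Psi(\eta)=\Psi(\delta')$, so $\Psi$ is constant on cosets. For arbitrary $\delta,\delta'$, choose $\eta\equiv\delta'$ separated from $\delta$. Then
\[
\Psi(\delta+\delta')=\Psi(\delta+\eta)=\Psi(\delta)+\Psi(\delta').
\]
So $\Psi$ is additive and smooth on each $\D_I$, and its second derivatives vanish. Only the term at time $t$ involves both $\delta_t$ and $\delta_{t-M}$. Differentiating in these two variables gives the claim.
\end{proof}

\subsection{Matching single switches}

\begin{lemma}\label{lem:single}
There are a bijection $\tau:\Z\to\Z$ and permutations $\sigma_t$ of $[K]$ with the following properties. The correspondence of paths given by $\tilde s_{\tau(t)}=\sigma_t(s_t)$ carries $\nu$ to $\tilde\nu$. For all $t,k,l$, the difference
\begin{equation}\label{eq:contrast}
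\Delta_{kl}\big((z+\delta)_{t:t-M}\big)-\tilde\Delta_{\sigma_t(k)\sigma_t(l)}\big((\tilde z+A\delta)_{\tau(t):\tau(t)-\tilde M}\big)
\end{equation}
is constant in $\delta\in\mathcal E$.
\end{lemma}

\begin{proof}
Fix $\tilde s$. The paths $s$ with $U_s=\tilde U_{\tilde s}$ on $\Gamma_I$ form a nonempty closed subset of the compact space $[K]^\Z$, and these sets decrease as $I$ grows. So some $s$ satisfies $U_s=\tilde U_{\tilde s}\circ A$ on $\mathcal E$. It is unique by Lemma~\ref{lem:cancel}, since (c1) makes the $C_k$ distinct. Call it $\Theta(\tilde s)$. The same compactness argument, with the models exchanged, shows that $\Theta$ is onto. Its graph is closed, so it is continuous.

The value of $U_s$ on $\Gamma_I$ defines a finite partition of $[K]^\Z$. These partitions refine as $I$ grows and separate points, so they generate the Borel sets. Equation~\eqref{eq:match} then shows that $\Theta$ carries $\tilde\nu$ to $\nu$.

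Fix $t$. The coordinate $\Theta_t$ is continuous, so it depends on finitely many switches, and it is not constant. Write $\tilde s^{u\to k}$ for the path $\tilde s$ with its entry at $u$ replaced by $k$. There are then $u$ and $\tilde s$ such that the labels $a_k=\Theta_t(\tilde s^{u\to k})$ are not all equal. Define $a'_k$ in the same way from any other path. The function $\tilde U_{\tilde s^{u\to k}}-\tilde U_{\tilde s^{u\to l}}$ does not depend on $\tilde s$, so Lemma~\ref{lem:cancel} gives
\[
C_{a_k}-C_{a_l}=C_{a'_k}-C_{a'_l}.
\]
For each $k$, choose $l$ with $a_l\neq a_k$. Then (c1) gives $a'_k=a_k$. So $\Theta_t$ depends only on $\tilde s_u$, and we set $\tau(t)=u$. The map $k\mapsto a_k$ is onto, hence a permutation, and we call its inverse $\sigma_t$.

If $\tau(t)=\tau(t')$ with $t\neq t'$, the pair $(\Theta_t,\Theta_{t'})$ takes only $K<K^2$ values, although $\Theta$ is onto. If $u$ is outside the range of $\tau$, changing $\tilde s_u$ does not change $\tilde U_{\tilde s}$ on $\tilde{\mathcal E}$. By Lemma~\ref{lem:dense}, all $\tilde\Delta_{kl}$ are then constant, which contradicts (m1). So $\tau$ is a bijection. Subtracting the identities $U_s=\tilde U_{\tilde s}\circ A$ for two paths $s$ that differ only at $t$ gives \eqref{eq:contrast}.
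\end{proof}

\subsection{Recovering the time axis}

Let $W$ be the span of the differentials of all contrasts at all points. It is a space of linear functionals of $w$. Let $W_t$ be the corresponding space of functionals of $\delta_{t:t-M}$, and define $\tilde W_u$ likewise. These spaces are deterministic. Write $W_{\leq t}=\sum_{u\leq t}W_u$, define $W_{\geq t}$ similarly, and let $Z_t$ be the span of the coordinates of $\delta_t$.

Differentiate \eqref{eq:contrast} along $\mathcal E$. By Lemma~\ref{lem:dense}, the arguments of both contrasts take all possible values, so $W_t|_{\mathcal E}=\tilde W_{\tau(t)}\circ A$. By the same lemma, local functionals are determined by their restrictions to $\mathcal E$ or to $\tilde{\mathcal E}$. Composition with $A$ therefore defines a linear isomorphism
\begin{equation}\label{eq:iota}
\iota:\sum_u\tilde W_u\to\sum_tW_t,\qquad\iota(\tilde W_{\tau(t)})=W_t.
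\end{equation}

\begin{lemma}\label{lem:bezout}
$Z_t=W_{\leq t}\cap W_{\geq t+M}$.
\end{lemma}

\begin{proof}
Let the rows of $(L_0,\dots,L_M)$ be a basis of $W$. Then $W_t$ is spanned by the entries of $\sum_jL_j\delta_{t-j}$. By (c2), the matrices $\sum_jL_j\lambda^j$ and $\sum_jL_j\lambda^{M-j}$ have full column rank for every $\lambda\in\C$. By the Smith normal form over $\R[\lambda]$, both have polynomial left inverses. Substituting $\lambda=B$ in the first gives $Z_t\subseteq W_{\leq t}$. Substituting $\lambda=B^{-1}$ in the second gives $Z_t\subseteq W_{\geq t+M}$. Conversely, $W_{\le t}$ involves only times up to $t$, and $W_{\geq t+M}$ only times from $t$ onwards.
\end{proof}

\begin{lemma}\label{lem:time}
There is a deterministic $d\in\Z$ with $\tau(t)=t+d$ for all $t$.
\end{lemma}

\begin{proof}
Call a finite set $J\subset\Z$ \emph{dependent} if the sum of the $W_t$, $t\in J$, is not direct. Such sets exist by Lemma~\ref{lem:bezout}, since $M\geq1$. Form a graph on $\Z$ by joining two times when they lie in a common dependent set of the smallest possible size. This graph is translation invariant and has edges. In a smallest dependent set, consecutive elements are at most $M$ apart, since otherwise a linear relation would split into two parts with disjoint supports. The graph therefore has a largest edge length $\kappa$.

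The same construction for $\tilde W$ gives a translation-invariant graph, and $\tau$ is a graph isomorphism by \eqref{eq:iota}. Every segment of the path $(t+j\kappa)_{j\in\Z}$ is the unique shortest path between its ends, so the same is true of its image. The image must have a constant step, because exchanging two different consecutive steps would give another shortest path. Thus $\tau(t+j\kappa)-(t+j\kappa)$ is affine in $j$.

The sequence $\tau(t)-t$ is stationary, so the slope is zero almost surely. Hence $\tau(0)$ is invariant under $S^\kappa$. Weak mixing makes it a constant $d$, and stationarity gives $\tau(t)=t+d$.
\end{proof}

\subsection{Recovering the latent states}

Define the deterministic spaces $Y_u=\tilde W_{\leq u}\cap\tilde W_{\geq u+M}$, which are translates of one another. Equation~\eqref{eq:iota} and Lemmas~\ref{lem:bezout} and~\ref{lem:time} give $\iota(Y_{t+d})=Z_t$. So $Y_u$ has dimension $m$. Its elements involve only times in $[u+M-\tilde M,\,u]$, which proves $\tilde M\geq M$. Choose deterministic matrices $V'_j$ such that the entries of
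\[
\zeta_u(\tilde\delta)=\sum_{j=0}^{\tilde M-M}V'_j\tilde\delta_{u-j}
\]
form a basis of $Y_u$ for every $u$. There are then random invertible matrices $A_t$ with $\zeta_{t+d}(A\delta)=A_t\delta_t$ on $\mathcal E$. Define the invertible affine maps
\[
g_t(v)=\zeta_{t+d}(\tilde z)+A_t(v-z_t).
\]
They satisfy
\begin{equation}\label{eq:g}
\zeta_{t+d}(\tilde z+A\delta)=g_t(z_t+\delta_t),\qquad\delta\in\mathcal E.
\end{equation}

Since $W_t\subseteq Z_t\oplus\dots\oplus Z_{t-M}$, we have $\tilde W_u\subseteq Y_u\oplus\dots\oplus Y_{u-M}$. The contrast $\tilde\Delta_{kl}$ at time $u$ is therefore a deterministic function $\hat\Delta_{kl}$ of $(\zeta_u,\dots,\zeta_{u-M})$. Substitute \eqref{eq:g} into \eqref{eq:contrast} and use Lemma~\ref{lem:dense}. For all $t,k,l$,
\begin{equation}\label{eq:chain}
\hat\Delta_{\sigma_t(k)\sigma_t(l)}\big(g_t(w_0),\dots,g_{t-M}(w_M)\big)-\Delta_{kl}(w)\quad\text{is constant in }w.
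\end{equation}

\subsection{Conclusion}

Let $x'$ be an independent copy of $x$, with maps $g'_t$ and $\sigma'_t$. Equation~\eqref{eq:chain} holds for both recordings with the same $\hat\Delta$. Hence
\[
\big((g'_t)^{-1}g_t,\ (\sigma'_t)^{-1}\sigma_t\big)_{t\in\Z}
\]
is a symmetry. By (c3), $(g'_0)^{-1}g_0=(g'_1)^{-1}g_1$. This function of $(x,x')$ is thus invariant under $S\times S$, and weak mixing makes it constant. By Fubini's theorem, $g_0$ is almost surely a fixed map $g$. By stationarity, $g_t=g$ for all $t$.

The symmetry above now has identity maps, so its permutations preserve every difference $C_k-C_l$. By (c1), $\sigma_t=\sigma'_t$. As the two recordings are independent, $\sigma_t$ is a fixed permutation $\sigma$.

Taking $\delta=0$ in \eqref{eq:g} gives $z_t=g^{-1}(\zeta_{t+d}(\tilde z))$ as functions of $x$. By Lemma~\ref{lem:single}, the paths $(\sigma(s_t))_t$ and $(\tilde s_{t+d})_t$ have the same conditional law given $x$. Together these prove \eqref{eq:main}.

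If $\tilde M=M$, then $V'_0$ has $m$ independent rows, so $V_0$ is invertible. In \eqref{eq:main}, compare the conditional densities of the latent state given the current regime and the previous $M$ states. These states have a positive density given each regime. The formula in (ii) therefore holds almost everywhere, and everywhere by continuity. \qed

\section{Proof of Corollary~\ref{cor:graphs}}\label{app:graphs}

(i) At corresponding histories, Theorem~\ref{thm:main}(ii) gives $\Sigma_k=V_0\tilde\Sigma_{\sigma(k)}V_0^\top$. Hence
\[
\Sigma_k\Sigma_l^{-1}V_0=V_0\tilde\Sigma_{\sigma(k)}\tilde\Sigma_{\sigma(l)}^{-1}.
\]
The columns of $V_0$ are eigenvectors of a diagonal matrix with distinct entries, so $V_0$ is a scaled permutation.

(ii) The variable $z_t^{(i)}=b_i+\sum_j(V_0)_{ij}\tilde z^{(j)}_{t+d}$ is almost surely a function of the sequence $\tilde z^{(i)}$. For $j\neq i$, adding $1$ to $\tilde z^{(j)}_{t+d}$ leaves that sequence unchanged and preserves null sets, by Lemma~\ref{lem:rn}. So $(V_0)_{ij}=0$.

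In both cases, the Jacobians of the means at each lag are conjugate by $V_0$. This preserves their zero patterns up to the stated permutations. \qed

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

Write $\Lambda_k=\Sigma_k^{-1}$.

\subsection{Affine means}

Let $\Phi_{k,j}$ be the coefficient matrix of regime $k$ at lag $j$, and put $R_k=(I,-\Phi_{k,1},\dots,-\Phi_{k,M})$. Each property called generic below is the non-vanishing of a rational function of the parameters, so one example suffices to establish it.

\paragraph{Condition (c1).} We have $C_k=\Lambda_k\Phi_{k,M}$, and the diagonal entries of the $\Phi_{k,M}$ are free parameters. So (c1) is generic.

\paragraph{Condition (c2).} The Hessian of $\Delta_{kl}$ is $Q^{kl}=R_l^\top\Lambda_lR_l-R_k^\top\Lambda_kR_k$. Generically $\Phi_{1,1}-\Phi_{2,1}$ is invertible. The rows of $R_1$ and $R_2$ are then independent, and $\ker Q^{12}=\ker R_1\cap\ker R_2$. The two forms
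\begin{equation}\label{eq:forms}
\det\Big(\alpha^MI-\sum_{j=1}^M\alpha^{M-j}\beta^j\Phi_{k,j}\Big),\qquad k=1,2,
\end{equation}
generically have no common root: take $\Phi_{k,M}=kI$ and all other coefficients zero. So $\ker Q^{12}$ contains no geometric direction, which gives (c2).

\paragraph{Condition (c3).} From the $m\times m$ blocks of $Q=Q^{kl}$, form
\[
X_{kl}=Q_{00}^{-1}Q_{01}Q_{11}^{-1}Q_{10},\qquad Y_{kl}=Q_{11}^{-1}Q_{10}Q_{00}^{-1}Q_{01}.
\]
These are generically defined and are symmetric in $k,l$. When $\Phi_{2,1}=0$, we have
\[
X_{12}=(\Lambda_1-\Lambda_2)^{-1}\Lambda_1,\qquad Y_{12}=\Phi_{1,1}^{-1}X_{12}\Phi_{1,1}.
\]
This example has two consequences.

First, $\operatorname{tr}X_{12}$ depends on the parameters of both regimes. It therefore generically differs from $\operatorname{tr}X_{kl}$ for every other pair $\{k,l\}$.

Second, generically only scalar matrices commute with both $X_{12}$ and $Y_{12}$. To see this, take $X_{12}$ diagonal with distinct entries in the example, and $\Phi_{1,1}$ invertible with all permitted entries nonzero. A matrix $D$ commuting with both is diagonal, and $\Phi_{1,1}D=D'\Phi_{1,1}$ for a diagonal $D'$. The self-loops give $D'=D$, and connectedness makes $D$ scalar.

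Now take a symmetry with $g_t(v)=D_tv+b_t$. Comparing Hessians shows that $D_t$ conjugates $X_{\sigma_t(1)\sigma_t(2)}$ to $X_{12}$, and that $D_{t-1}$ does the same for $Y$. The traces force $\{\sigma_t(1),\sigma_t(2)\}=\{1,2\}$, and then $D_t=a_tI$. The block $Q^{12}_{00}$ shows that $\sigma_t$ fixes $1$ and $2$ and that $a_t^2=1$. The generically nonzero block $Q^{12}_{01}$ gives $a_t=a_{t-1}$.

Comparing linear terms shows that $Q^{12}b_{t:t-M}$ does not depend on $t$. So $e_t=b_{t+1}-b_t$ satisfies $R_1e_{t:t-M}=R_2e_{t:t-M}=0$ for all $t$. The sequence $e$ is then annihilated by both forms \eqref{eq:forms} evaluated at $(1,B)$. These polynomials are coprime, so $e=0$. Hence $g_t$ does not depend on $t$. \qed

\subsection{Cosine networks}

Put $y=(w_1,\dots,w_M)$. Each coordinate of a mean is a bias plus a sum of units $a\cos(\xi\cdot y+\phi)$, where $\xi$ is supported on the parents. A coordinate without parents is constant. For almost all weights, every amplitude $a$ is nonzero, and the free entries of all the $\xi$ together with all the numbers $\phi/\pi$ are algebraically independent over $\mathbb Q$. Assume this. Let $\Xi$ be the set of all frequencies $\pm\xi$, which are distinct. We have
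\begin{equation}\label{eq:grad}
\nabla_{w_0}\Delta_{kl}=(\Lambda_l-\Lambda_k)w_0+\Lambda_k\mu_k(y)-\Lambda_l\mu_l(y).
\end{equation}
Suppose first that every variable has a child at lag $M$.

\paragraph{Condition (c1).} The $C_k$ are nonzero trigonometric sums with disjoint sets of frequencies. They are linearly independent, which implies (c1).

\paragraph{Condition (c2).} Let all contrasts be constant along a real vector $(v_0,\dots,v_M)$. Differentiating \eqref{eq:grad} shows that $(v_1,\dots,v_M)$ is orthogonal to $\Xi$. The frequencies of each network span its parent coordinates, so the vector vanishes on all such coordinates. In particular $v_M=0$. The contrasts do not depend on the other lagged coordinates, so $v_0\cdot\nabla_{w_0}\Delta_{kl}=0$. Every variable has a parent in some regime, so \eqref{eq:grad} gives $v_0=0$. A geometric direction has a nonzero first or last block, so (c2) holds.

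\paragraph{Condition (c3).} Take a symmetry, fix $t$, and write its action on $y$ as $y\mapsto Py+e$. Comparing frequencies in \eqref{eq:grad} over all $k,l$ shows that $P^\top$ permutes $\Xi$.

Consider a network with $p\geq1$ parents, and $p+1$ of its units with frequencies $\xi_0,\dots,\xi_p$. These satisfy a linear relation $\sum_i\gamma_i\xi_i=0$, unique up to scale, whose coefficients are the signed $p\times p$ minors. The minors are linearly independent polynomials in the weights. Thus the $|\gamma_i|$ are distinct, and the $\gamma_i$ are linearly independent over the field generated by the numbers $\phi/\pi$.

The vectors $P^\top\xi_i\in\Xi$ satisfy the same unique relation, so the ratios of the $\gamma_i$ are rational functions of their entries. The collection of ratios depends on every one of $\xi_0,\dots,\xi_p$. By algebraic independence, the images must be $\pm\xi_0,\dots,\pm\xi_p$ in some order. Since the relation is unique and the $|\gamma_i|$ are distinct, $P^\top\xi_i=\epsilon\xi_i$ for one common sign $\epsilon$.

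Comparing phases at the frequency $\xi_i$ in \eqref{eq:grad} now gives $\xi_i\cdot e=(\epsilon-1)\phi_i+\pi n_i$ with $n_i\in\Z$. Therefore
\[
\sum_i\gamma_i\big[(\epsilon-1)\phi_i/\pi+n_i\big]=0.
\]
Every bracket must vanish, so $\epsilon=1$ and $\xi_i\cdot e=0$. The map $y\mapsto Py+e$ thus preserves every parent coordinate. All coordinates of $w_M$ are parents, so $g_{t-M}$ is the identity. This holds for every $t$, which proves (c3).

\paragraph{The converse.} If variable $i$ has no child at lag $M$, all the $\ell_k$ are constant along coordinate $i$ of $w_M$. This is a geometric direction with $\alpha=0$. The means are bounded, so $z_0$ is integrable and Proposition~\ref{prop:limits}(ii) applies. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

(i) The power series of $V^{-1}$ has geometrically decaying coefficients, so $\tilde z=V(B)^{-1}z$ is well defined and stationary. The histories $\tilde z_{\leq t}$ and $z_{\leq t}$ determine each other. The new log-transitions are
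\[
\ell_k\big((V(B)\tilde z)_{t:t-M}\big)+\log|\det V(0)|.
\]
They have lag $M+q$ and satisfy (m1) and (m2). The new decoder stores the last $q$ inputs, computes $z_t$ and applies $f$.

\medskip\noindent
(ii) No density is constant along a nonzero direction supported on $w_0$. So $\beta\neq0$, and we may take $\beta=1$. There are three cases.
\begin{itemize}
\item If $\alpha$ is real, we may take $v$ real. Put $G(B)=1-\alpha B$ on the line spanned by $v$.
\item If $\alpha$ is not real and $\operatorname{Re}v,\operatorname{Im}v$ are independent, put $G(B)=I-RB$ on their span, where the real map $R$ satisfies $Rv=\alpha v$.
\item Otherwise we may take $v$ real. Put $G(B)=(1-\alpha B)(1-\bar\alpha B)$ on its span. Here $M\geq2$, since for $M=1$ the imaginary part of the direction would be supported on $w_0$.
\end{itemize}
Choose linear coordinates $z=(z',z'')$ in which this line or plane is $\{z''=0\}$. The real and imaginary parts of the direction span the windows on which $z''=0$ and $G(B)z'=0$. Hence each $\ell_k(z_{t:t-M})$ is a function of $z''_{t:t-M}$ and $u_{t:t-M+1}$, where $u=G(B)z'$.

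Choose $\theta\in(0,1)$ with $G(1/\theta)\neq0$, and put
\[
\tilde z=\big((1-\theta B)^{-1}u,\ z''\big).
\]
Then $\tilde z_t-z_t$ is a function of $z_{<t}$, and $u_{t:t-M+1}$ is a linear function of $\tilde z_{t:t-M}$. So $\tilde z$ has transitions of lag $M$ that satisfy (m1) and (m2). The new decoder keeps $\tilde z'_t$, $z'_t$ and $z'_{t-1}$ in its state. It solves $G(B)z'=(1-\theta B)\tilde z'$ for the next value of $z'$ and then applies $f$. The histories $\tilde\omega_{\le t}$ and $\omega_{\le t}$ determine each other, so this model is admissible and has the same output.

If \eqref{eq:main} held, losslessness would make $\tilde z'_{t+d}$ almost surely a fixed affine function of $z_t$. Apply $1-\theta B$ to this identity. Finite windows of $z$ have densities, so we may compare coefficients, and we find that $1-\theta\lambda$ divides $G(\lambda)$. This contradicts the choice of $\theta$.

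\medskip\noindent
(iii) Let $\tilde h_t$ consist of $z_{t:t-M+1}$ and the logits of $P(s_{t+1}=\cdot\mid z_{\leq t})$, which are finite by (m3). Given $z_{<t}$, the law of $z_t$ is a Gaussian mixture whose parameters are smooth functions of $\tilde h_{t-1}$. The transformation of \citet{rosenblatt52}, followed by Gaussian quantiles, gives a diffeomorphism $\mathcal R(\tilde h_{t-1},\cdot)$ that carries this law to $\mathcal N(0,I)$. Both it and its inverse are jointly smooth in their two arguments.

The variable $\tilde z_t=\mathcal R(\tilde h_{t-1},z_t)$ is standard Gaussian and independent of the past. The new decoder inverts $\mathcal R$ to output $x_t=z_t$, and updates $\tilde h_t$ by Bayes' rule. Both operations are smooth. The sequence $(\tilde z,\tilde h)$ is a function of $x$, so the decoder is lossless. \qed

\end{document}
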